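\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\def\ul{\underline}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Minimal time control of a landfill with an unknown solubilization law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the landfill model of Rapaport, Bayen, Sebbah, Donoso and Torrico, the best moment to leave the singular arc depends on how fast the remaining waste will dissolve, which has not been observed at that moment. We ask how much time this lack of information costs. We assume that the growth function is known and inhibited at high concentrations, that the process starts at or below the singular level, and that the target satisfies an explicit condition, which holds when the threshold on the unsolubilized substrate is small. We give a feedback that does not involve the solubilization law and reaches the target within $1.4659\ldots$ times the minimal time, for every increasing law. No smaller constant is valid on this class of landfills, even for randomized strategies. Following the singular arc until it saturates has the sharp constant $2$. We also obtain the sharp constant for each depth of inhibition and, in the limit of a small inoculum, for each growth function. Without a condition on the target there is no uniform constant.
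\end{abstract}

\section{Introduction}

The organic matter of a landfill is removed in two stages. It is first solubilized, at a rate that the operator controls by re-circulating the leachate, and is then consumed by bacteria. Dissolving it too slowly starves the bacteria, and dissolving it too fast inhibits them. Rapaport, Bayen, Sebbah, Donoso and Torrico \cite{RBSDT} described this trade-off by a planar system, with a solubilization law $f$ and a growth function $\mu$, and studied the minimal time needed to bring both substrates below given thresholds. Related models with mortality or with two bacterial steps are analyzed in \cite{OMHRB,LERH}.

The synthesis of \cite{RBSDT} is built around a singular arc, on which the growth rate is maximal. As the waste is depleted, the pump may become unable to hold the state on this arc. One should then leave the arc earlier, at a point of \emph{prior saturation} (see also \cite{SJ,BMM,BC}). This point is found by integrating backward from the end of the process, so it depends on the values of $f$ at concentrations that have not yet been reached. But a landfill is operated only once and its solid waste only decreases. On-line measurements reveal these values when it is too late to use them. How close to the minimal time can one come without them?

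For fed-batch reactors, nearly optimal controllers that need little knowledge of the kinetics were designed in \cite{BMMB}, by tracking the singular arc of \cite{M99}. Sub-optimality estimates for most rapid approach feedbacks are given in \cite{HRR} for biogas production, and optimal controllers for a linear system with an unknown parameter are studied in \cite{CEFR}. To our knowledge, neither the largest possible gain from prior saturation in the landfill model nor the cost of not knowing $f$ has been determined.

In this work, we measure a strategy by its \emph{competitive ratio} \cite{ST}, the supremum over all increasing laws $f$ of its time divided by the minimal time. We assume that $\mu$ is known and unimodal, that inhibition can occur before the solid waste reaches its threshold, and that the initial state is not above the singular arc. Let $\Omega>1$ be the largest factor by which inhibition can slow the growth up to that threshold, and set
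\begin{equation}\label{c}
c(\Omega):=1+\max_{1\le\omega\le\Omega}\frac{\omega-1}{1+\omega\ln\omega}\ \le\ c_*:=1.4659\ldots
\end{equation}
We construct an explicit feedback with ratio at most $\max(c(\Omega),\kappa)$. Here $\kappa$, defined in \eqref{kappa}, depends on the target and tends to $1$ as the threshold on the solid waste tends to $0$. Over the landfills with a given $\Omega$ and with $\kappa\le c(\Omega)$, the constant $c(\Omega)$ cannot be improved. The feedback leaves the singular arc, at the latest, after a fixed fraction of the required doublings of the biomass, and then accepts a growing amount of inhibition.

The number $c_*$ is known in on-line scheduling, where it is the limit of the optimal ratios for identical machines with a reordering buffer \cite{EOW} or with job migration \cite{AH}. The release times of Section \ref{sec-small} are a continuous and weighted version of the load profile used in these papers, and the way we combine two lower bounds there has a counterpart in \cite{AH}. Likewise, the factor $2$ that we obtain for staying on the singular arc is an analogue of Graham's bound \cite{G66}. The main difficulty here is absent from these problems: inhibition is reversible, since a biomass that gets ahead consumes the substrate that slows it down. It is handled in Proposition \ref{prop-key}.

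Section \ref{sec-model} states the problem. Section \ref{sec-feedback} introduces the feedbacks, and Section \ref{sec-upper} proves their guarantees (Theorem \ref{th-upper}). In Section \ref{sec-small} we compute the best ratio for each growth function when the inoculum is small (Theorem \ref{th-limit}) and deduce that $c(\Omega)$ is sharp (Theorem \ref{th-sharp}). Section \ref{sec-examples} shows that the factor $2$ is sharp and that a condition on the target is needed. The proofs do not use the synthesis of \cite{RBSDT}.

\section{Model and preliminaries}\label{sec-model}

The unsolubilized substrate $S_1$, the solubilized substrate $S_2$ and the biomass $X$ obey
\begin{equation}\label{dyn}
\dot S_1=-uf(S_1),\qquad \dot S_2=uf(S_1)-\mu(S_2)X,\qquad \dot X=\mu(S_2)X,
\end{equation}
where the control $u$ is measurable with values in $[0,1]$. The mass $M=S_1+S_2+X$ is constant. The target is $\mathcal T=\{S_1\le\ul S_1,\ S_2\le \ul S_2\}$, with $\ul S_1,\ul S_2>0$ and $\ul S_1+\ul S_2<M$. The following hypotheses hold throughout.

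\medskip
{\bf H0.} The law $f$ is locally Lipschitz and strictly increasing on $\R_+$, and $f(0)=0$.

\medskip
{\bf H1.} The function $\mu$ is Lipschitz on $[0,M]$, zero at $0$ and positive elsewhere. For some $S_2^\star\in(0,M-\ul S_1)$, it is strictly increasing on $[0,S_2^\star]$ and strictly decreasing on $[S_2^\star,M]$.

\medskip
{\bf H2.} The initial state satisfies $S_1^0>\ul S_1$, $0<S_2^0\le S_2^\star$ and $X_0>0$.

\medskip
The line $S_2=S_2^\star$ is the singular arc. We choose the unit of time so that $\mu(S_2^\star)=1$. A \emph{configuration} consists of all the data except $f$, and is known to the operator. We write $T_f(u)$ for the time at which $\mathcal T$ is reached, and $V_f:=\inf_uT_f(u)$.

A \emph{strategy} is a map $f\mapsto u_f$, defined on the laws satisfying H0, that uses only the part of $f$ already met: if $f=\hat f$ on $[s,+\infty)$, then $u_f=u_{\hat f}$ a.e.\ until $S_1$ has decreased to $s$. The \emph{price} of a configuration is
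\[
P:=\inf_{\text{strategies}}\ \sup_f\ \frac{T_f(u_f)}{V_f}.
\]
One may also draw the strategy at random, independently of $f$ and with measurable hitting times, and replace $T_f(u_f)$ by its expectation. This defines $P_r\le P$.

We shall use the notation
\[
y:=M-S_1=S_2+X,\quad \bar y:=M-\ul S_1,\quad z:=\bar y-y,\quad x:=\ln\frac X{X_0},\quad w:=\frac1\mu\ge1,
\]
and the two numbers
\begin{equation}\label{kappa}
\Omega:=\frac{\mu(S_2^\star)}{\mu(\bar y)},\qquad
\kappa:=\left|\begin{array}{ll}
1&\text{if }S_2^\star\le\ul S_2,\\[1mm]
\dfrac{M-S_2^\star}{M-\ul S_1-S_2^\star}&\text{otherwise.}
\end{array}\right.
\end{equation}
We call $\Omega$ the \emph{depth of inhibition}. With $\ln_+=\max(\ln,0)$ and $\hat S_2:=\max(\ul S_2,S_2^\star)$, we also put
\[
L:=\ln_+\frac{\bar y-\hat S_2}{X_0}\ \le\ x_f:=\ln_+\frac{\bar y-\ul S_2}{X_0},
\qquad h(z):=\int_0^z\frac{dr}{f(\ul S_1+r)}.
\]
Thus $h(z)$ is the time needed to dissolve the excess $z$ at full flow, and $\frac d{dt}h(z)=-u$. By H0, the function $h$ is concave.

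As $S_2$ stays positive, one has $0<\dot x\le1$, and $x$ can be used as the independent variable:
\begin{equation}\label{dynx}
\frac{dy}{dx}=u\,f(M-y)\,w(y-X_0e^x),\qquad \frac{dt}{dx}=w(S_2).
\end{equation}
Square brackets, as in $y[\xi]$ or $t[\xi]$, denote values taken when $x=\xi$.

\begin{lemma}\label{lem-comp}
Suppose that $u=1$ and $S_2\le S_2^\star$ on $[0,t_0]$. Any other trajectory from the same state satisfies $\tilde S_2[\xi]\le S_2[\xi]$ for all $\xi\le x(t_0)$ that it reaches, and $\tilde x(t_0)\le x(t_0)$.
\end{lemma}

\begin{proof}
Scalar comparison in \eqref{dynx} gives $\tilde y[\xi]\le y[\xi]$. Then $w(\tilde S_2[\xi])\ge w(S_2[\xi])$ by H1, so $\tilde t[\xi]\ge t[\xi]$.
\end{proof}

We say that a control is \emph{trimmed} if $y$ reaches $\bar y$ at a finite time $\tau$ and $u=0$ afterwards. In that case $x$ runs through $[0,\ln(\bar y/X_0))$ and $T_f(u)=\max(\tau,t[x_f])$. It was observed in \cite{RBSDT} that it can pay to keep pumping beyond $\ul S_1$. The next lemma bounds this gain.

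\begin{lemma}\label{lem-trim}
Let $T_f(v)<\infty$. Let $\tilde u$ be the trimmed control equal to $v$ up to the time $\tilde\tau$ at which $y$ reaches $\bar y$, and put $A:=\max(\tilde\tau,\tilde t[L])$ and $B:=T_f(\tilde u)-A\ge0$. Then $A+B/\kappa\le T_f(v)$.
\end{lemma}

\begin{proof}
We first check that $T_f(v)\ge A$ and $S_2^v(A)\ge\tilde S_2(A)$. This is clear if $A=\tilde\tau$. Otherwise, for $\xi\in[\tilde x(\tilde\tau),L]$ one has $S_2^v[\xi]\ge\tilde S_2[\xi]\ge S_2^\star$, hence $t^v[\xi]\ge\tilde t[\xi]$. So $X^v\le\tilde X$ and $S_2^v\ge\tilde S_2$ on $[\tilde\tau,A]$. Both claims follow, since $\tilde S_2>\ul S_2$ on $[\tilde\tau,A)$.

Let $\sigma:=\tilde S_2(A)\le\hat S_2$. If $\sigma\le\ul S_2$, then $B=0$. If not, $\ul S_2<\sigma\le S_2^\star$, and the inequality $\dot S_2^v\ge-\mu(S_2^v)(M-S_2^v)$ gives
\[
T_f(v)-A\ge\int_{\ul S_2}^\sigma\frac{ds}{\mu(s)(M-s)}\ge\frac1\kappa\int_{\ul S_2}^\sigma\frac{ds}{\mu(s)(\bar y-s)}=\frac B\kappa.\qedhere
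\]
\end{proof}

\section{Two feedbacks and their trajectories}\label{sec-feedback}

The derivative of the quotient in \eqref{c} has the sign of $2+\ln\omega-\omega$. Let $\omega_*=3.1461\ldots$ be the root larger than $1$ of this expression. The maximum in \eqref{c} is attained at $\bar\omega:=\min(\Omega,\omega_*)$, and
\[
c_*=c(\omega_*)=\frac{\omega_*}{\omega_*-1},\qquad (c_*-1)(1+\ln\omega_*)=1 .
\]
We set $a:=c(\Omega)-1$ and
\begin{equation}\label{b}
b(\omega):=L\max(0,\,1-a-a\ln\omega),\qquad \omega\in[1,\Omega].
\end{equation}
One has $1-a-a\ln\omega\ge0$ on $[1,\bar\omega]$, and $b=0$ on $[\omega_*,\Omega]$ if $\Omega\ge\omega_*$. Therefore
\begin{equation}\label{intb}
\int_1^{\omega}b=L(\omega-1-a\omega\ln\omega)\quad(\omega\le\bar\omega),\qquad \int_1^\Omega b=aL .
\end{equation}

For $y\le\bar y$, define the following continuous functions of the state:
\[
W:=w(\max(S_2,S_2^\star)),\qquad
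\beta:=\min\Big\{L-x,\ \ln\Big(1+\frac zX\Big)\Big\},\qquad
\psi:=\min\{S_2-S_2^\star,\ \beta-b(W)\}.
\]
The number $W\in[1,\Omega]$ is the current slowdown due to inhibition. The number $\beta$ bounds the further growth of $x$, up to $L$, during which the present level of $S_2$ could be sustained. The \emph{hedging feedback} is
\begin{equation}\label{fb}
u=\left|\begin{array}{ll}
1&\text{if }S_1>\ul S_1\text{ and }\psi<0,\\
0&\text{if }S_1=\ul S_1\text{ or }\psi>0.
\end{array}\right.
\end{equation}
At the remaining states any value in $[0,1]$ is allowed, so that sliding along $\psi=0$ is possible. The \emph{myopic feedback} is defined in the same way with $b\equiv0$. It joins the singular arc and stays there as long as the pump allows and $x<L$. It then uses the full flow until $S_1=\ul S_1$. Neither rule involves $f$.

\begin{proposition}\label{prop-wp}
Each of the two feedbacks generates a unique trajectory and defines a strategy. Its control is trimmed, and $\psi\le0$ at all times. Let $t_0$ be the first time at which $S_2=S_2^\star$ or $y=\bar y$. Then $u=1$ a.e.\ on $[0,t_0]$, and
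\begin{equation}\label{shape}
S_2(t)\ge S_2^\star\quad\Rightarrow\quad t\ge t_0\ \text{ and }\ S_2\ge S_2^\star\text{ on }[t_0,t].
\end{equation}
\end{proposition}

\begin{proof}
For $y<\bar y$, the closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values, so it has solutions \cite{F88}. When $y<\bar y$ and $u<1$, one has $\psi\ge0$, hence $x\le L$ and $\dot x\ge1/\Omega$. This lasts at most $\Omega L$ in total, so $y$ reaches $\bar y$.

For fixed $y<\bar y$, both terms in the definition of $\psi$ are strictly decreasing in $X$. Initially $\psi\le0$, and $y$ is constant while $\psi>0$. So $\psi$ cannot become positive while $y<\bar y$. When $y=\bar y$ one has $\beta\le0$, and again $\psi\le0$.

Suppose that two solutions satisfy $y_1[\xi]>y_2[\xi]$. The first one passed the level $y_2[\xi]$ with a smaller biomass and with $\psi\le0$. So the second one has $\psi<0$ at $\xi$, and uses $u=1$. By \eqref{dynx}, $\frac d{dx}(y_1-y_2)\le C(y_1-y_2)$ a.e.\ on $\{y_1>y_2\}$, with $C$ locally bounded. Gronwall's Lemma gives uniqueness. The same argument applies to two laws as long as they agree on the range visited, so we have a strategy.

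If \eqref{shape} fails, then $S_2<S_2^\star$ on some interval $(t',t'')$, with equality at both ends. As $S_2$ decreases after $\tau$, one has $t''\le\tau$ and $u=1$ on $(t',t'')$. At both ends the one-sided derivative of $S_2$ is
\[
\nu(S_1):=f(S_1)-(M-S_1-S_2^\star).
\]
Hence $\nu(S_1(t'))\le0\le\nu(S_1(t''))$. This is impossible, because $\nu$ is strictly increasing and $S_1(t'')<S_1(t')$.
\end{proof}

We now estimate the time lost to inhibition, $\ell(\xi):=\int_0^\xi(W[\eta]-1)\,d\eta$.

\begin{lemma}\label{lem-loss}
For the myopic feedback, $\ell(x_f)=0$. For the hedging feedback:
\begin{enumerate}[label=\roman*.]
\item $\ell(x_f)\le aL$;
\item at any point of the trajectory where $\psi=0$, one has $0\le\beta\le L-x$ and $\ell(x)+L-\beta\le aWL$.
\end{enumerate}
\end{lemma}

\begin{proof}
Notice that $\beta$ is non-increasing in time, and that
\[
x+\beta=\min\Big\{L,\ \ln\frac{\bar y-S_2}{X_0}\Big\}
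\]
is a non-increasing function of $S_2$ alone. Fix $\xi\le L$ and $\omega>1$. Suppose that $E:=\{\eta\le\xi\,;\,W[\eta]\ge\omega\}$ is non-empty, and let $\eta_0$ be its minimum. By H2, $W[0]=1$, so $W[\eta_0]=\omega$, and $\psi\le0$ gives $\beta[\eta_0]\le b(\omega)$. For $\eta\in E$ one has $S_2[\eta]\ge S_2[\eta_0]$, hence
\[
\eta+\beta[\xi]\le\eta+\beta[\eta]\le\eta_0+b(\omega).
\]
So $E$ has measure at most $(b(\omega)-\beta[\xi])_+$. Integrating over $\omega$, we get
\begin{equation}\label{layer}
\ell(\xi)\le\int_1^\Omega\big(b(\omega)-\beta[\xi]\big)_+\,d\omega .
\end{equation}
If $x_f>L$, then $\hat S_2=S_2^\star$, and $W=1$ for $x\ge L$. Thus $\ell(x_f)=\ell(L)$ in all cases. Since $\beta[L]=0$, the claim on the myopic feedback and i.\ follow from \eqref{layer} and \eqref{intb}.

If $\psi=0$, then $L-x\ge\beta\ge b(W)=b(\omega_1)\ge0$, where $\omega_1:=\min(W,\bar\omega)$. By \eqref{layer} and \eqref{intb},
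\[
\ell(x)+L-\beta\le\int_1^{\omega_1}b+L-\omega_1b(\omega_1)=a\omega_1L\le aWL.\qedhere
\]
\end{proof}

\section{Comparison with the minimal time}\label{sec-upper}

In this section $f$ is fixed, and quantities without a tilde or a superscript refer to one of the two feedbacks. We put $\alpha:=a$ for the hedging feedback and $\alpha:=1$ for the myopic one.

We first bound the delay with which the feedback finishes pumping. The idea is that a control which finishes much earlier must, by concavity of $h$, dissolve the waste ahead of its biomass for a long time, and is slowed down by inhibition meanwhile.

\begin{proposition}\label{prop-key}
For any trimmed control $\tilde u$ and any $A\ge\max(\tilde\tau,\tilde t[L])$, one has $\tau\le\tilde\tau+\alpha A$.
\end{proposition}

\begin{proof}
Notice that $A\ge L$. If $\psi<0$ on $[0,\tau]$, then $u=1$ there and $\tau\le\tilde\tau$. Otherwise, let $t_1$ be the last time in $[0,\tau]$ at which $\psi=0$. Let $x_1$, $X_1$, $z_1$, $W$, $\beta$ and $\ell$ denote values at $t_1$. One has $S_2(t_1)\ge S_2^\star$ and $0\le\beta\le L-x_1$. By \eqref{shape} and the choice of $t_1$,
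\[
t_1=t_0-x(t_0)+x_1+\ell,\qquad \tau=t_1+h(z_1).
\]
Put $t_2:=\tilde\tau-h(z_1)$. As $\tilde\tau\ge h(z(0))=t_0+h(z(t_0))$, we have $t_2\ge t_0$. Lemma \ref{lem-comp} then gives $\tilde x(t_2)\le x(t_0)+t_2-t_0$. Consequently
\begin{equation}\label{lag}
\tau-\tilde\tau=t_1-t_2\le\ell+m,\qquad\text{where }m:=x_1-\tilde x(t_2)\le L-\beta .
\end{equation}
For the myopic feedback, $\ell=0$ and $m\le A$, which ends the proof.

For the hedging feedback, we have to show that $\ell+m\le aA$. Let $D:=A-t_2\ge h(z_1)$. If $m\le0$, this follows from Lemma \ref{lem-loss}.i. If $D\ge WL$, it follows from Lemma \ref{lem-loss}.ii. We may thus assume that $m>0$ and $D<WL$.

For $\theta\in[0,1]$, the concavity of $h$ gives
\[
h\big(\tilde z(t_2+\theta D)\big)\le(\tilde\tau-t_2-\theta D)_+\le(1-\theta)h(z_1)\le h\big((1-\theta)z_1\big),
\]
so that $\tilde z(t_2+\theta D)\le(1-\theta)z_1$. The function $\theta\mapsto\tilde x(t_2+\theta D)-x_1-\theta\beta$ is negative at $0$ and non-negative at $1$. Let $\bar\theta$ be its first zero. For $\theta\le\bar\theta$, using $e^\beta\le1+z_1/X_1$, we get
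\[
\tilde X(t_2+\theta D)\le X_1e^{\theta\beta}\le X_1+\theta z_1 .
\]
Adding the two estimates yields
\[
\tilde S_2=\bar y-\tilde z-\tilde X\ge\bar y-z_1-X_1=S_2(t_1)\qquad\text{on }[t_2,t_2+\bar\theta D].
\]
On this interval, $\tilde x$ therefore grows at a rate at most $1/W$. Its increment is $k:=m+\bar\theta\beta$, so
\[
Wk\le\bar\theta D .
\]
This has two consequences. First, $\bar\theta\ge k/L$ since $D<WL$. Hence $k\ge m+k\beta/L$, that is,
\[
k\ge\lambda L,\qquad\text{where }\lambda:=\frac m{L-\beta}\in(0,1].
\]
Second, $L\le\tilde x(A)\le A-\bar\theta D+k$, so $A\ge L+(W-1)k$. Using both parts of Lemma \ref{lem-loss}, we conclude that
\[
\ell+m=(1-\lambda)\ell+\lambda(\ell+L-\beta)\le aL\big(1+\lambda(W-1)\big)\le aA.\qedhere
\]
\end{proof}

The next proposition shows that this delay and the time lost to inhibition do not add up.

\begin{proposition}\label{prop-total}
For any trimmed control $\tilde u$, one has $T_f(u)\le T_f(\tilde u)+\alpha A$, where $A=\max(\tilde\tau,\tilde t[L])$.
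\end{proposition}

\begin{proof}
If $T_f(u)=\tau$, apply Proposition \ref{prop-key}. Otherwise $T_f(u)=t[x_f]$ and $x_f>x_p:=x(\tau)$. Let $x_2$ be the largest $\xi\in[0,x_p]$ with $\tilde y[\xi]\ge y[\xi]$. Since $\tilde y\le\bar y$, the two trajectories pass through the same state at $x=x_2$, and $\tilde S_2[\xi]\le S_2[\xi]$ for all $\xi\ge x_2$.

Suppose first that $S_2[\xi]\ge S_2^\star$ for some $\xi\ge x_2$. By \eqref{shape} and Lemma \ref{lem-comp}, every $\eta\in[0,x_f]$ then satisfies either $S_2[\eta]\ge S_2^\star$ or $\tilde S_2[\eta]\le S_2[\eta]\le S_2^\star$. In both cases
\[
w(S_2[\eta])-w(\tilde S_2[\eta])\le W[\eta]-1 .
\]
By integration and Lemma \ref{lem-loss}, $t[x_f]-\tilde t[x_f]\le\ell(x_f)\le\alpha A$.

Suppose now that $S_2[\xi]<S_2^\star$ for all $\xi\ge x_2$. Let $u^\sharp$ be the trimmed control that follows the path of $\tilde u$ up to $x_2$ and the path of $u$ afterwards. By H1, $t^\sharp[\xi]\le\tilde t[\xi]$ for all $\xi$. Moreover $\tau^\sharp\le\tilde\tau$. Indeed, $u^\sharp=\tilde u$ if $x_2=x_p$, and otherwise $\tilde y[x_p]<\bar y$, so that $\tau^\sharp\le t^\sharp[x_p]\le\tilde t[x_p]<\tilde\tau$. Proposition \ref{prop-key} thus applies to $u^\sharp$ with the same $A$, and gives $\tau\le t^\sharp[x_p]+\alpha A$. The paths of $u$ and $u^\sharp$ coincide beyond $x_p$, so
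\[
t[x_f]\le t^\sharp[x_f]+\alpha A\le T_f(\tilde u)+\alpha A.\qedhere
\]
\end{proof}

\begin{theo}\label{th-upper}
Assume H1 and H2. For every law $f$ satisfying H0, the hedging feedback reaches the target in a time at most $\max(c(\Omega),\kappa)\,V_f$, and the myopic feedback in a time at most $\max(2,\kappa)\,V_f$. In particular, if
\begin{equation}\label{cond}
S_2^\star\le\ul S_2\qquad\text{or}\qquad \ul S_1\le\frac{M-S_2^\star}{\omega_*},
\end{equation}
these times are at most $c_*V_f$ and $2V_f$ respectively.
\end{theo}

\begin{proof}
Let $v$ be any control that reaches the target. By Proposition \ref{prop-total} and Lemma \ref{lem-trim},
\[
T_f(u)\le(1+\alpha)A+B\le\max(1+\alpha,\kappa)\,T_f(v).
\]
Condition \eqref{cond} is equivalent to $\kappa\le c_*$.
\end{proof}

\section{Optimal strategies in the small inoculum case}\label{sec-small}

We fix $\mu$, $M$, the thresholds and $y_0=M-S_1^0\in(0,S_2^\star]$. We take $X_0=e^{-n}$ and $S_2^0=y_0-X_0$, and let $n\to+\infty$.

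\subsection{A reduced problem}

While the biomass is negligible, $S_2$ is close to $y$. This suggests the criterion
\[
R_f^n(u):=\inf\{t\,;\ y(t)\ge\bar y,\ G(t)\ge n\},\qquad G(t):=\int_0^t\mu(y(t'))\,dt'.
\]

\begin{lemma}\label{lem-red}
There are numbers $\eps_n\to0$, independent of $f$ and $u$, such that $R^n_f(u)\le T_f(u)+n\eps_n$ for every control and $T_f(u)\le R_f^n(u)+n\eps_n$ for every trimmed control. The same numbers are valid for all smaller values of $\ul S_1$.
\end{lemma}

\begin{proof}
Let $\mu_0>0$ be the minimum of $\mu$ on $[\min(y_0,\ul S_2),M]$. Given $\eps>0$, choose $0<\delta<\min(1,y_0,\bar y-\ul S_2)$ such that $|\mu(y)-\mu(y-X)|\le\eps\mu(y-X)$ for $y\in[y_0,M]$ and $X\in[0,\delta]$. Then $|G-x|\le\eps x$ as long as $X\le\delta$. Since $\dot G\ge\mu_0$, the times $t_\delta$ and $t_G$ at which $X=\delta$ and $G=n$ satisfy, for large $n$,
\[
|t_\delta-t_G|\le(\eps n+|\ln\delta|)/\mu_0 .
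\]
Let $\tau$ be the time at which $y$ reaches $\bar y$. Then $R^n_f(u)=\max(\tau,t_G)$ and $T_f(u)\ge\max(\tau,t_\delta)$. For a trimmed control, one also has $T_f(u)\le\max(\tau,t_\delta)+\ln(M/\delta)/\mu_0$. As $\eps$ is arbitrary, the result follows.
\end{proof}

The change of time $t\to nt$, with $f\to f/n$, reduces the criterion $R^n_f$ to $R_f:=R^1_f$. For $v\in[1/\Omega,1]$, let $\sigma(v)\in[S_2^\star,\bar y]$ be defined by $\mu(\sigma(v))=v$, and let $g(v)$ be the mean value of $\mu$ on $[\sigma(v),\bar y]$, with $g(1/\Omega)=1/\Omega$. The function $g$ is continuous and increasing. We set
\begin{equation}\label{amu}
a_\mu:=\max_{1/\Omega\le v\le1}\ \frac{1-v}{v+\int_v^1dr/g(r)}.
\end{equation}

\begin{proposition}\label{prop-redup}
There is a strategy, with trimmed controls, such that $R_f(u_f)\le(1+a_\mu)\inf R_f$ for all $f$.
\end{proposition}

\begin{proof}
Use $u=1$ until $y=S_2^\star$, and let $\rho$ be the value of $(1-G)_+$ at that moment. No control has a larger $y$ or a larger $G$ at that moment. We take it as the new origin of time, and it is enough to compare the remaining times.

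Let $\lambda(v):=\min(1+a_\mu,\,a_\mu/g(v))$. The strategy pumps as fast as possible without exceeding the level $\sigma(v)$ before the time $\rho\lambda(v)$, for any $v$. Explicitly, with $p(y):=\int_{S_2^\star}^yds/f(M-s)$, it follows
\[
p(y(t))=\min_v\big\{p(\sigma(v))+(t-\rho\lambda(v))_+\big\}
\]
until $y=\bar y$, and then stops. The right-hand side is non-decreasing and $1$-Lipschitz, so this defines a control. The levels above $y(t)$ play no role in the minimum, so we have a strategy. With $H(v):=p(\bar y)-p(\sigma(v))$, the level $\bar y$ is reached by the time $\max_v(\rho\lambda(v)+H(v))$.

One has $\mu(y)\ge v$ up to the time $\rho\lambda(v)$, and $\mu(y)\ge1/\Omega$ at all times. By the time $(1+a_\mu)\rho$, the function $G$ has thus increased by at least
\[
\rho\Big(\frac{1+a_\mu}\Omega+\int_{1/\Omega}^1\lambda(v)\,dv\Big)
=\rho\Big((1+a_\mu)\bar v+a_\mu\int_{\bar v}^1\frac{dr}{g(r)}\Big)\ge\rho .
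\]
The equality holds for some $\bar v\in[1/\Omega,1]$ because $g$ is increasing, and the inequality follows from \eqref{amu}.

Let $R'$ be the remaining time of any other control. Clearly $R'\ge\rho$ and $R'\ge H(v)$. Moreover,
\[
R'-\rho\ge\int_0^{R'}(1-\mu(y))\,dt\ge\int_{\sigma(v)}^{\bar y}\frac{1-\mu(s)}{f(M-s)}\,ds\ge(1-g(v))H(v).
\]
The last step is Chebyshev's integral inequality for the increasing functions $1-\mu(s)$ and $1/f(M-s)$. Since $\lambda g\le a_\mu$ and $\lambda\le1+a_\mu$, we obtain for every $v$
\[
\rho\lambda+H\le\lambda\big(\rho+(1-g)H\big)+(1+a_\mu-\lambda)H\le(1+a_\mu)R'.
\]
So the strategy meets both requirements by the time $(1+a_\mu)R'$.
\end{proof}

\begin{proposition}\label{prop-redlow}
If a randomized strategy satisfies $\E R_f(u_f)\le q\inf R_f$ for all $f$, then $q\ge1+a_\mu$.
\end{proposition}

\begin{proof}
Take $1=v_0>v_1>\dots>v_N>1/\Omega$, and put $\sigma_i=\sigma(v_i)$ and $g_i=g(v_i)$. Let $f_0(S_1)=KS_1$, where $K\to+\infty$. For $1\le i\le N$, choose a law $f_i$ satisfying H0 and equal to $f_0$ on $[M-\sigma_i,+\infty)$, in such a way that
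\[
\frac1{f_i(M-y)}\to\frac1{g_i(\bar y-\sigma_i)}\qquad\text{pointwise and boundedly for }y\in(\sigma_i,\bar y].
\]
Piecewise linear functions will do.

For $f_0$, waiting at $y=S_2^\star$ during one unit of time shows that $\inf R_{f_0}\le1+o(1)$. For $f_i$, the full flow reaches $\sigma_i$ in time $o(1)$ and then goes to $\bar y$ in time $1/g_i+o(1)$, with $G=1+o(1)$ on arrival. So $\inf R_{f_i}\le1/g_i+o(1)$.

Run the strategy on $f_0$. Let $R$ be its final time, and $\tau_i\le R$ the time at which $y$ reaches $\sigma_i$. On $f_i$, it reaches $\sigma_i$ at the same time $\tau_i$, and needs at least $1/g_i+o(1)$ more. Hence
\[
\E\tau_i\le\frac{q-1}{g_i}+o(1),\qquad \E R\le q+o(1).
\]
Since $\mu(y)\le v_i$ after $\tau_i$, we also have $1\le G(R)\le\sum_{i=1}^N(v_{i-1}-v_i)\tau_i+v_NR$. Taking expectations and letting $K\to+\infty$ gives
\[
1-v_N\le(q-1)\Big(v_N+\sum_{i=1}^N\frac{v_{i-1}-v_i}{g_i}\Big).
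\]
It remains to refine the subdivision and to optimize over $v_N$.
\end{proof}

\subsection{Optimality results}

\begin{theo}\label{th-limit}
Assume H1 and fix $S_1^0\in[M-S_2^\star,M)$. As $X_0\to0$, with $S_2^0=M-S_1^0-X_0$, both $P$ and $P_r$ tend to $1+a_\mu$.
\end{theo}

\begin{proof}
Trimming a control does not increase $R^n_f$, and $R^n_f\ge n$. By Lemma \ref{lem-red}, $V_f/\inf R^n_f$ lies in $[1-\eps_n,1+\eps_n]$ for all $f$. The same lemma and Propositions \ref{prop-redup} and \ref{prop-redlow} then give, for large $n$,
\[
\frac{1-\eps_n}{1+\eps_n}(1+a_\mu)\le P_r\le P\le\frac{1+\eps_n}{1-\eps_n}(1+a_\mu).\qedhere
\]
\end{proof}

\begin{theo}\label{th-sharp}
Let $\Omega>1$. Over the configurations that satisfy H1 and H2, have depth $\Omega$ and have $\kappa\le c(\Omega)$,
\[
\sup P=\sup P_r=c(\Omega).
\]
Over the configurations that satisfy H1, H2 and \eqref{cond}, one has $\sup P=\sup P_r=c_*$.
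\end{theo}

\begin{proof}
The upper bounds are given by Theorem \ref{th-upper}. For the lower bounds, take $\eps>0$ and a growth function of Luong's type \cite{L87},
\[
\mu(s)=C\,\frac s{1+s}\,(1-s)^\eps,\qquad 0\le s\le1,
\]
where $C$ makes the maximum equal to $1$. It is strictly log-concave on $(0,1)$ and vanishes at both ends. Choose $\bar y\in(S_2^\star,1)$ with $\mu(\bar y)=1/\Omega$, any $\ul S_2\in(0,\bar y)$, and $M\in(\bar y,1)$ so close to $\bar y$ that $\kappa\le c(\Omega)$.

For $s\ge\sigma=\sigma(v)$, one has $\mu(s)\ge v\,((1-s)/(1-\sigma))^\eps$. As $g(v)$ is at least the mean of $\mu$ on $[\sigma,1]$, we get $g(v)\ge v/(1+\eps)$. Putting $v=1/\omega$ in \eqref{amu} gives $a_\mu\ge(c(\Omega)-1)/(1+\eps)$. We apply Theorem \ref{th-limit} and let $\eps\to0$. The second statement follows by taking $\Omega=\omega_*$.
\end{proof}

\section{Examples and discussion}\label{sec-examples}

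\subsection{Haldane kinetics}

The Haldane function already has a price close to $c_*$. Take $\mu(s)$ proportional to $s/(K+s+s^2)$, with $\bar y=1$ and $K\to0$. On $[S_2^\star,1]$, the difference $\mu(s)-1/(1+s)$ tends uniformly to $0$, and $\Omega\to2$. For the limit function, convexity gives $1/g(v)\le1+1/(2v)$. Letting $v\to1/2$ in \eqref{amu}, we obtain
\[
\liminf_{K\to0}\,(1+a_\mu)\ge1+\frac1{2+\ln2}>1.37 .
\]

Under \eqref{cond}, Theorem \ref{th-upper} says that an optimal control saves at most half of the time of the myopic feedback. This is sharp for the types of kinetics simulated in \cite{RBSDT}.

\begin{proposition}\label{prop-two}
For every $\eps>0$, there are a configuration satisfying \eqref{cond}, with a Haldane function $\mu$, and a linear law $f$, such that every control keeping $S_2\le S_2^\star$ needs a time at least $(2-\eps)V_f$. The myopic feedback is one of these controls. The hedging feedback needs at most $(1+\eps)V_f$.
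\end{proposition}

\begin{proof}
Take $M=1$, $f(S_1)=S_1$, $S_1^0=1/2$, $\ul S_2=1/4$, $\ul S_1=X_0=e^{-n}$ and
\[
\mu(s)=\frac{(1+4K)s}{K+s+4Ks^2},
\]
so that $S_2^\star=1/2$. The myopic feedback keeps $S_2\le1/2$, by Lemma \ref{lem-loss}. Any such control has $X\ge1/4$ when $S_1=1/4$. It needs a time at least $n-\ln4$ to get there, and at least $n-\ln4$ more to reach $\ul S_1$.

The trimmed control with full flow has $R^n_f\le n/\mu(1)$. So $V_f\le n/\mu(1)+o(n)$ by Lemma \ref{lem-red}. Finally, $\Omega\le1/\mu(1)$, $\kappa\to1$ as $n\to+\infty$, and $\mu(1)\to1$ as $K\to0$. We take $K$ small and then $n$ large, and apply Theorem \ref{th-upper} to the hedging feedback.
\end{proof}

Table \ref{tab} evaluates the bound of Theorem \ref{th-upper} for the parameters of \cite[Table 1]{RBSDT}. Case IIa of that table does not satisfy H1 and is not covered.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
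\hline
case & I & IIb, IIc & IIIa & IIIb & IIIc & IV\\
\hline
$\Omega$ & 1.122 & 1.029 & 1.031 & 1.043 & 1.048 & 1.122\\
$\kappa$ & 1.318 & 1.533 & 1.380 & 1.141 & 1.074 & 1\\
guaranteed ratio & 1.32 & 1.54 & 1.38 & 1.15 & 1.08 & 1.11\\
\hline
\end{tabular}
\caption{Guarantee of the hedging feedback, for all laws and initial states satisfying H0 and H2.}\label{tab}
\end{table}

\subsection{The role of the threshold $\ul S_1$}

When the target leaves most of the waste in place, one may try to dissolve much more than required in order to build up biomass. If solubilization stalls on the way, the attempt is very costly.

\begin{proposition}\label{prop-kappa}
There are configurations satisfying H1 and H2, with $\kappa$ arbitrarily large, for which $P\ge\sqrt\kappa/53$.
\end{proposition}

\begin{proof}
Let $M\ge1600$, $\delta=M^{-1/2}$ and $\eta=M^{-2}$. Take $\bar y=3$, $\ul S_2=1$ and $S_2^\star=2$, so that $\kappa=M-2$. Let $\mu$ satisfy H1 with $\mu(1)=\eta$, $\mu(3/2)=2\eta$ and $\mu(2)=1$, and start from $S_2^0=1+\delta$, $X_0=2-2\delta$. As long as $y\le3.45$, one has $S_2\le3/2$ and $\dot X\le7\eta$.

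For $f(S_1)=S_1$, one can reach the singular arc in time at most $1$, follow it until $X=M/4$ in time at most $\ln M$, and finish with $u=0$ in time at most $4/(\eta M)$. So $V_f\le5M$. Let $\hat f$ agree with $f$ for $y\le3.4$, and be so small beyond that going from $y=3.4$ to $y=3.45$ takes longer than $1/\eta$. Stopping the pump at $y=3$ shows that $V_{\hat f}\le1+2\delta/\eta\le3M^{3/2}$.

Run a strategy on $f$. If $y<3.4$ up to the arrival at the target, then $X$ has to increase by $2\delta$ at a rate at most $7\eta$, so $T_f(u_f)\ge\frac27M^{3/2}$. Otherwise, the strategy also reaches $y=3.4$ on $\hat f$, no later than the target. The target then requires $X\ge2.4$, so $T_{\hat f}(u_{\hat f})\ge0.4/(7\eta)$. In both cases the ratio is at least $2\sqrt M/105$.
\end{proof}

\begin{remark}
This example also shows that \cite[Proposition 3.i]{RBSDT}, as stated in the arXiv version, needs an additional assumption. That statement says that $u=0$ is optimal on a set $\mathcal E_0$, bounded above by the level $1$ of a function $\varphi$. Here $\varphi(\ul S_1,s)\le1/(2-2\delta)<1$ for $1\le s\le1+2\delta$, so $(\ul S_1,1+2\delta)$ belongs to $\mathcal E_0$. From this state $u=0$ takes at least $\frac27M^{3/2}$, whereas the detour along the singular arc takes at most $5M$.
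\end{remark}

\section{Conclusion}

We have determined the worst-case cost of not knowing the solubilization law, for landfills that satisfy H1, H2 and \eqref{cond}. For such landfills, the analysis has the following practical meaning.
\begin{itemize}
\item A model of the solubilization can shorten the treatment by a factor of at most $c_*$. Measuring the state and knowing $\mu$ are enough to come within this factor.
\item Regulating $S_2$ at the value of maximal growth can nearly double the treatment time, even when the inhibition is very weak.
\item The best uniform guarantee is obtained by giving up this regulation once $\ln(X/X_0)$ reaches $aL$, where $a\le0.466$, and then letting $S_2$ rise as prescribed by \eqref{fb}.
\end{itemize}
We have not determined the best constant for a landfill that is already inhibited at the initial time, nor the exact growth of the price with $\kappa$. Models with mortality \cite{OMHRB}, in which inhibition can be irreversible, would also deserve to be studied from this point of view.

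\end{document}
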